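# Nearly tight bounds on the number of Newton systems for deterministic second-order cone programming at high accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path-following methods reduce the duality gap of a second-order cone program with $n$ cones by a factor $\varepsilon$ using $O(\sqrt n\,L)$ Newton systems, where $L=\log\varepsilon^{-1}$. We study how many systems are really needed. In our model a deterministic algorithm starts near the central path, sees the constraints only through exact solutions of Newton systems with positive definite scaling, and is not charged for other computation. We show that $O(n^2\log^2(2nL))$ systems suffice, whatever the dimensions of the cones, without strict complementarity or nondegeneracy. The algorithm's search over its $2n$ parameters takes time exponential in $n$. Conversely, for large $n$ and $L\ge n^4$, every algorithm in the model needs $\Omega(n^2\log L/\log^2 n)$ systems on some program whose cones have dimension $O(n^3\log L)$. In this range the worst-case number of systems is therefore $n^2$ up to powers of $\log\log\varepsilon^{-1}$. In the same model, $n$ systems solve any linear program with $n$ variables.

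**Key words.** second-order cone programming – Newton method – oracle complexity – lower bounds – centerpoints – interior-point methods

## 1. Introduction

In a second-order cone program (SOCP), a linear function is optimized subject to linear equations and membership in a product of $n$ second-order cones. Monteiro and Tsuchiya [10] proved that short-step and predictor-corrector methods, with any direction of the Monteiro-Zhang (MZ) family, reduce the duality gap by a factor $\varepsilon$ in $O(\sqrt n\,L)$ iterations, where $L=\log\varepsilon^{-1}$. A cone of any dimension thus counts for no more than a single linear inequality. This paper determines, up to factors polynomial in $\log L$, the best bound of this dimension-free kind at high accuracy, in a deterministic model that counts Newton systems.

The bound $O(\sqrt n\,L)$ had been obtained for particular primal-dual directions by Nesterov and Todd [12] and Tsuchiya [18]. For linear programming (LP), Lee and Sidford [7] replaced $n$ by the rank of the constraint matrix, up to logarithms. Song and Zhang [16] recently extended their barrier to semidefinite programming. All these bounds are linear in $L$. Vavasis and Ye [19] removed the dependence on $L$ for LP at the price of a condition number.

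Doubly logarithmic dependence on the accuracy is known in special situations. Ye [20] obtained it for one-parameter problems, such as quadratic minimization over a ball, by combining bisection on a logarithmic scale with Newton's method. Local quadratic or superlinear convergence of interior-point methods holds under regularity conditions, with constants that depend on the instance (see [1, 9]). The refinement scheme in [21] makes doubly logarithmically many calls, but each call solves a whole SOCP.

Lower bounds are known for particular long-step methods (Todd and Ye [17]) and for methods whose trajectories stay in a neighborhood of a central path (Allamigeon et al. [2, 3]). These arguments use linear programs. In the model below, a linear program with $n$ variables can be reconstructed from $n$ Newton systems, so such instances cannot give a lower bound larger than $n$.

We consider deterministic algorithms that choose Newton systems with arbitrary positive definite scaling matrices, receive their exact solutions, and process them in any way. Given a starting point near the central path, we prove two results.

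- Every SOCP with $n$ cones can be solved to relative gap $\varepsilon$ with $O(n^2\log(2nL)\log(2L))$ systems (Theorem 1). The constant is absolute, and each block of each scaling matrix is a multiple of the identity plus a matrix of rank at most two.
- If $n$ is large and $L\ge n^4$, then $\Omega(n^2\log L/\log^2 n)$ systems are necessary for suitable cones of dimension $O(n^3\log L)$ (Theorem 2).

The first result improves the dependence on $\varepsilon$ in [10] exponentially and remains polynomial in $n$. It is smaller than $\sqrt n\,L$ once $L$ exceeds a large multiple of $n^{3/2}\log^2(2n)$. The second shows that the exponent two cannot be lowered, and that at high accuracy $n$ second-order cones are harder than $n$ linear inequalities by a factor of almost $n$.

Both results count linear systems in exact arithmetic and are not bounds on running time. Our algorithm includes a search in dimension $2n$ whose cost is independent of the cone dimensions but exponential in $n$. We prove no lower bound for randomized algorithms, for algorithms that read the constraint matrix, or for $L<n^4$.

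The main obstacle to the upper bound is that approximate solutions can form a long thin set stretching over many orders of magnitude. Cutting planes gain digits across such a set only at a linear rate, and Newton's method does not say where along it to start. We show that $O(\log(2L))$ Newton steps from any trial point yield a solution, a deep cut, or a slab whose width is less than the square of its distance from that point. Only $O(n)$ slabs of each width can be informative.

Several tools are borrowed. Obtaining a cut from an inexact proximal step is the idea of Solodov and Svaiter [15]. Centerpoints of a measure were used for optimization by Basu and Oertel [4]. Elimination of grid candidates, with few queries but expensive computation, appears in the fixed-point algorithms of [5, 6]. The weight updates follow Littlestone and Warmuth [8], and the determinant argument of Lemma 6 is the one used to bound the eluder dimension in [14]. The lower bound is a resisting-oracle argument in the sense of Nemirovsky and Yudin [11].

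Section 2 defines the model and reformulates the problem in terms of $2n$ parameters. Section 3 contains the local analysis. Section 4 gives the algorithms and the upper bound, and Section 5 gives the lower bound.

### 1.1. Notation and terminology

Logarithms are natural, $0<\varepsilon\le1/3$, and $L=\log\varepsilon^{-1}$. A square matrix $W$ is *positive definite* if $d^TWd>0$ for all $d\ne0$; symmetry is not required. We write $\|\cdot\|$ for the Euclidean and operator norms, and the norm of a list of vectors is that of their concatenation. The vector of ones is $\mathbf 1$, and $p/t$ is a componentwise quotient. All implied constants are absolute.

## 2. The problem, the model and a reformulation

### 2.1. The problem

Let $\mathcal K_i=\{(x_{i0},x_{i1})\in\mathbb R\times\mathbb R^{k_i-1}:x_{i0}\ge\|x_{i1}\|\}$ and $e_i=(1,0)$. Put $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_n$ and $e=(e_1,\dots,e_n)$. We call $x_{i0}$ the *axial coordinate* of $x_i$. The primal and dual programs are

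$$\min\{c^Tx:Ax=b,\ x\in\mathcal K\},\qquad \max\{b^Ty:A^Ty+s=c,\ s\in\mathcal K\}.$$

We assume that a feasible pair $(x^0,s^0)$ is given with

$$x^0=e,\qquad e^Ts^0=n,\qquad s^0-\tfrac23e\in\mathcal K,\qquad \tfrac43e-s^0\in\mathcal K. \tag{1}$$

Every starting point allowed in [10] takes this form after applying the cone automorphism that sends $x^0$ to $e$ and rescaling the objective.

With $\mathcal L=\ker A$, the feasible pairs are those with $x\in(e+\mathcal L)\cap\mathcal K$ and $s\in(s^0+\mathcal L^\perp)\cap\mathcal K$. They satisfy

$$x^Ts^0+e^Ts=n+x^Ts. \tag{2}$$

An *$\varepsilon$-solution* is a feasible pair with $x^Ts\le\varepsilon n$. We use the existence of the central path [10, Sect. 2.2]: for every $\nu>0$ there is an interior feasible pair with

$$x_i^Ts_i=\nu,\qquad x_{i0}s_{i1}+s_{i0}x_{i1}=0\qquad(i=1,\dots,n). \tag{3}$$

### 2.2. Newton systems

A *Newton system* is specified by a positive definite matrix $W$ and a vector $v$, and reads

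$$\Delta x+W\Delta s=v,\qquad \Delta x\in\mathcal L,\quad \Delta s\in\mathcal L^\perp. \tag{4}$$

It has a unique solution, because $v=0$ forces $\Delta s^TW\Delta s=0$.

A *Newton algorithm* is a deterministic procedure that is given $\mathcal K$, $s^0$, $\varepsilon$ and $\dim\mathcal L$. It chooses systems (4) one after another, receives their solutions, and finally outputs a pair $(x,s)$. Its choices may depend in any way on earlier solutions, but it has no other access to $\mathcal L$.

The methods of [10] are Newton algorithms. Indeed, Lemma 3 of that paper shows that the matrix $W$ of every MZ direction is positive definite in the neighborhoods used there. If every $k_i=1$, then $n$ systems with $W=I$ determine the orthogonal projector onto $\mathcal L$, and hence the whole program.

### 2.3. A reformulation with $2n$ parameters

Put $N=2n$ and write a pair $(x,s)$ as $u=(u_1,\dots,u_N)$. Let $i'$ be the index of the block dual to block $i$, so that $i''=i$. The blocks $i$ and $i'$ have the same cone and the same vector $e_i$. Define

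$$[u,\bar u]=\sum_{i=1}^N u_i^T\bar u_{i'},\qquad \mathcal M=\mathcal L\times\mathcal L^\perp,\qquad \mathcal F=(e,s^0)+\mathcal M.$$

This form is symmetric, vanishes on $\mathcal M\times\mathcal M$, and satisfies $\frac12[u,u]=x^Ts$. Consequently

$$[u,\bar u]=\tfrac12[u,u]+\tfrac12[\bar u,\bar u]\qquad(u,\bar u\in\mathcal F). \tag{5}$$

Fix $\mu=\varepsilon/20$. Let $u^*$ be the pair (3) with $\nu=2\mu$, and let $t^*\in\mathbb R^N$ list its axial coordinates. By (1) and (2), $t_i^*\le3n$. By (3), $t_i^*t_{i'}^*\ge2\mu$. Hence

$$t^*\in\mathcal B:=[\mu/(2n),\,3n]^N.$$

Now fix a trial vector $t\in\mathcal B$. Multiply block $i$ by $\sqrt{t_{i'}/t_i}$, keeping the names $\mathcal M$, $\mathcal F$ and $u^*$ for the scaled objects. This preserves the cones, the form $[\cdot,\cdot]$ and the class of Newton systems. Put

$$\omega_i=\sqrt{t_it_{i'}},\qquad \Phi_i(a)=\omega_i^2-\tfrac12\|a-2\omega_ie_i\|^2.$$

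A *state* is a pair $(u,z)$ with $u\in\mathcal F$ and $z\in\mathbb R^N$, $z>0$. Membership in the cones is not required. To a state we attach

$$a_i=\frac{u_i}{z_i},\qquad \phi_i=\Phi_i(a_i),\qquad r_i=a_i+a_{i'}-2\omega_ie_i,\qquad F_{i'}=z_i\phi_i-\frac{\mu}{z_{i'}}.$$

The *target state* is $(u^*,z^*)$ with $z^*=t^*/t$. For $\lambda>0$ we also define

$$f_i=\phi_i-\mu+\lambda(z_{i'}-1),\qquad \rho=\|z-\mathbf 1\|,\qquad \delta_\lambda=\frac{\|f\|}{\lambda}+\frac{\|r\|}{\sqrt\lambda}.$$

The equation $\delta_\lambda=0$ is a regularized version of the equations $F=0$, $r=0$, with $\lambda$ pulling $z$ toward $\mathbf 1$. Finally, let $\chi(z)=1+\sum_iz_i$.

## 3. Technical results

Throughout this section the trial vector $t$ is fixed. Lemma 1 shows that $F$ is monotone up to errors in $r$. Lemmas 2 and 3 analyze a Newton-type step, and Lemmas 4 and 5 extract linear information about $z^*$.

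**Lemma 1.**

*a) If $\Phi_i(a)\ge0$, then $a\in\mathcal K_i$. For all $a$ and $b$,*

$$a^Tb=\Phi_i(a)+\Phi_i(b)+\tfrac12\|a+b-2\omega_ie_i\|^2. \tag{6}$$

*In particular, every state satisfies*

$$\tfrac12[u,u]=\sum_iz_iz_{i'}\big(\phi_i+\tfrac14\|r_i\|^2\big). \tag{7}$$

*b) The target state has $r^*=0$, $\phi^*\ge0$ and $F^*=0$.*

*c) Any two states satisfy*

$$(F-\bar F)^T(z-\bar z)\ge-\tfrac14\sum_i\big(z_iz_{i'}\|r_i\|^2+\bar z_i\bar z_{i'}\|\bar r_i\|^2\big). \tag{8}$$

*Proof.* The ball with center $2\omega_ie_i$ and radius $\sqrt2\,\omega_i$ lies in $\mathcal K_i$. Expanding squares gives (6), and (7) follows by summation.

By (3), $a_i^*=\omega_i(1,w)$ and $a_{i'}^*=\omega_i(1,-w)$ for some $w$. So $r_i^*=0$ and $\phi_i^*=\phi_{i'}^*$. Now (6) and $u_i^{*T}u_{i'}^*=2\mu$ give $z_i^*z_{i'}^*\phi_i^*=\mu$, which proves b).

By (6), $[u,\bar u]\ge\sum_iz_i\bar z_{i'}(\phi_i+\bar\phi_{i'})$. Inserting this and (7) in (5) shows that $\sum_i(z_i\phi_i-\bar z_i\bar\phi_i)(z_{i'}-\bar z_{i'})$ is at least the right side of (8). The remaining part of the left side of (8) is $\mu\sum_i(z_i-\bar z_i)^2/(z_i\bar z_i)\ge0$. □

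The *step with parameter $\lambda$* from a state $(u,z)$ is defined by the following equations in scalars $h_i$ and vectors $q_i$:

$$\Delta:=(h_ia_i+q_i)_{i=1}^N\in\mathcal M,\qquad q_i+q_{i'}=-r_i,\qquad a_{i'}^Tq_i+\lambda h_{i'}=-f_i. \tag{9}$$

The new state is $(u^+,z^+)=(u+\Delta,z+h)$. Since $[\Delta,\Delta]=0$, we have

$$\sum_ih_ih_{i'}a_i^Ta_{i'}+2\sum_ih_{i'}a_{i'}^Tq_i+\sum_iq_i^Tq_{i'}=0. \tag{10}$$

**Lemma 2.** *There are absolute constants $c_0,C>0$ with the following property. If $\rho+\delta_\lambda+\mu/\lambda\le c_0$, then (9) has a unique solution, which is obtained from one Newton system, and*

$$\|h\|\le2\delta_\lambda,\qquad \|q\|\le2\sqrt\lambda\,\delta_\lambda,\qquad \delta_\lambda^+\le C\delta_\lambda(\delta_\lambda+\rho).$$

*Proof.* Write $\delta=\delta_\lambda$. By (6), for small $c_0$,

$$|a_i^Ta_{i'}|\le2(\mu+\lambda\rho+\lambda\delta)+\tfrac12\lambda\delta^2\le\tfrac12\lambda.$$

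Let $M_i=I+a_ia_i^T/\lambda$. For a primal index $i$, the last two equations of (9) express $q_{i'}$, $h_i$ and $h_{i'}$ through $q_i$. Up to known additive vectors, they give $\Delta_i=M_iq_i$ and $\Delta_{i'}=-M_{i'}q_i$. Thus (9) is equivalent to (4) with diagonal blocks $W_i=M_iM_{i'}^{-1}$. For $d=M_{i'}y$,

$$d^TW_id=\|y\|^2+\frac{(a_i^Ty)^2+(a_{i'}^Ty)^2}{\lambda}+\frac{(a_i^Ty)(a_{i'}^Ty)\,a_i^Ta_{i'}}{\lambda^2}\ge\|y\|^2,$$

so $W_i$ is positive definite.

Substituting (9) in (10) yields

$$\tfrac32\lambda\|h\|^2+\|q\|^2\le2\|h\|\|f\|+\|q\|\|r\|.$$

Hence $\sigma=\max\{\|h\|,\|q\|/\sqrt\lambda\}$ satisfies $\sigma^2\le2\sigma\delta$, which gives the first two bounds.

Let $\theta_i=1/z_i^+$. Then $|\theta_i-1|\le2(\rho+2\delta)$ and $a_i^+=a_i+\theta_iq_i$. Using (9) and $\nabla\Phi_i(a_i)=a_{i'}-r_i$, we obtain

$$r_i^+=(\theta_i-1)q_i+(\theta_{i'}-1)q_{i'},$$

$$f_i^+=(\theta_i-1)a_{i'}^Tq_i-\theta_ir_i^Tq_i-\tfrac12\theta_i^2\|q_i\|^2.$$

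By (9), the vector $(a_{i'}^Tq_i)_i$ has norm at most $3\lambda\delta$. The last bound follows. □

From now on $\gamma_0=1/(C_0n)$, where $C_0$ is a sufficiently large absolute constant, and $0<\gamma\le\gamma_0$. We say that a state is

- *$\gamma$-centered at $\lambda$* if $\rho\le\gamma$ and $\delta_\lambda\le\gamma^{10}$;
- a *$\gamma$-anchor at $\lambda$* if $\gamma^3<\rho\le\gamma$, $\delta_\lambda\le\gamma^{30}$ and $\mu\le\gamma\lambda$.

Every $\gamma$-anchor is $\gamma$-centered.

**Lemma 3.** *Let $\gamma\le\gamma_0^3$, let a state be $\gamma$-centered at $\lambda>\mu/(2\gamma)$, and put $\lambda'=\gamma^{1/2}\lambda$. Then $\mu\le2\gamma^{1/2}\lambda'$, and thirty steps with parameter $\lambda'$ produce a state that is either $\gamma$-centered at $\lambda'$ or a $\gamma^{1/3}$-anchor at $\lambda'$.*

*Proof.* The bound on $\mu$ is immediate. Before the first step,

$$\delta_{\lambda'}\le\gamma^{-1/2}(\delta_\lambda+\rho)\le2\gamma^{1/2}.$$

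By Lemma 2 and induction, $\rho$ stays at most $9\gamma^{1/2}$, and each step multiplies $\delta_{\lambda'}$ by at most $11C\gamma^{1/2}\le\gamma^{1/3}\le1/2$. The final state has $\delta_{\lambda'}\le\gamma^{10}$ and $\rho\le\gamma^{1/3}$. The two alternatives correspond to $\rho\le\gamma$ and $\rho>\gamma$. □

For the next two lemmas, note that

$$F_{i'}+\lambda(z_{i'}-1)=z_if_i-\lambda(z_i-1)(z_{i'}-1)+\mu(z_i-1/z_{i'}).$$

Whenever $\rho\le1/2$, this gives

$$\|F/\lambda+z-\mathbf 1\|\le2\delta_\lambda+\rho^2+3\rho\mu/\lambda. \tag{11}$$

**Lemma 4.** *For a $\gamma$-anchor at $\lambda$, the vector $g=-F/\lambda$ satisfies*

$$\|g\|\le\tfrac32\rho,\qquad g^T(z-\mathbf 1)\ge\tfrac12\rho^2\ge\gamma^7,\qquad g^T(z-z^*)\le\gamma^{20}.$$

*Proof.* By (11), $\|g-(z-\mathbf 1)\|\le\rho/2$, which gives the first two assertions. Applying (8) to the anchor and the target gives $g^T(z-z^*)\le\|r\|^2/\lambda\le\gamma^{60}$. □

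The next lemma is the source of the doubly logarithmic bound. If $\lambda$ can be lowered far below its value at an anchor while $z$ hardly moves, then a two-sided inequality is available.

**Lemma 5.** *Suppose that there is a $\gamma$-anchor at $\lambda_0$, and that $(u,z)$ is $\gamma$-centered at $\lambda_2=\gamma^{60}\lambda_0$, with $\mu\le\lambda_2/2$. Take the step (9) from $(u,z)$ with parameter $\lambda_1=\gamma^{10}\lambda_0$, and put $g_{i'}=-a_{i'}^Tq_i/\lambda_1$. Then*

$$\|g\|\le1,\qquad g^T(z-\mathbf 1)\ge\gamma^7,\qquad |g^T(z-z^*)|\le\gamma^{20}\chi(z^*).$$

*Proof.* The hypotheses and (6) give

$$\|\phi-\mu\mathbf 1\|\le\lambda_2,\qquad |\phi_i|\le\lambda_2,\qquad \|r\|^2\le\lambda_2,\qquad |a_i^Ta_{i'}|\le3\lambda_2. \tag{12}$$

Since $\lambda_2/\lambda_1=\gamma^{50}$, we have $\delta_{\lambda_1}\le2\gamma$. So Lemma 2 applies, and together with (11) it gives

$$\|h\|\le4\gamma,\qquad \|q\|^2\le\lambda_1,\qquad \|r^+\|^2\le\lambda_1,\qquad \|F^+\|\le\lambda_1.$$

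By (9), $g_{i'}=z_{i'}^+-1+(\phi_i-\mu)/\lambda_1$. Therefore

$$\|g-(z^+-\mathbf 1)\|\le\gamma^{50}, \tag{13}$$

and in particular $\|g\|\le1$.

We next bound $\|g\|$ from below. Let $\hat z,\hat\rho,\hat g$ belong to the anchor, as in Lemma 4. Applying (8) to the anchor and $(u^+,z^+)$ gives

$$\lambda_0\,\hat g^T(\hat z-z^+)\le2\lambda_1+\gamma^{60}\lambda_0\le3\gamma^{10}\lambda_0.$$

Hence $\hat g^T(z^+-\mathbf 1)\ge\hat\rho^2/2-3\gamma^{10}\ge\hat\rho^2/3$. As $\|\hat g\|\le3\hat\rho/2$, we get $\|z^+-\mathbf 1\|\ge\gamma^3/5$, and (13) gives $\|g\|\ge\gamma^3/6$.

Since $q_i^Tq_{i'}\le\|q_i+q_{i'}\|^2/4$, relations (10) and (12) imply

$$2\lambda_1g^Th\le3\lambda_2\|h\|^2+\tfrac14\|r\|^2\le2\lambda_2.$$

Using (13) again,

$$g^T(z-\mathbf 1)=g^T(z^+-\mathbf 1)-g^Th\ge\|g\|^2-2\gamma^{50}\ge\gamma^7.$$

It remains to prove the two-sided bound. Write $\chi=\chi(z^*)$ and $b_i=a_i+a_{i'}^*-2\omega_ie_i$. By (5), (6), (7) and (12),

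$$\sum_iz_iz_{i'}^*\big(\phi_i+\phi_{i'}^*+\tfrac12\|b_i\|^2\big)=\tfrac12[u,u]+N\mu\le6N\lambda_2.$$

Here $\phi^*\ge0$, $|\phi_i|\le\lambda_2$ and $1/2\le z_i\le2$. It follows, with (6), that

$$\sum_iz_{i'}^*\|b_i\|^2=O(n\lambda_2\chi),\qquad \sum_iz_{i'}^*|a_i^Ta_{i'}^*|=O(n\lambda_2\chi). \tag{14}$$

Both $\Delta$ and $u^*-u$ lie in $\mathcal M$, so $[\Delta,u^*]=[\Delta,u]$. Since $a_{i'}^*-a_{i'}=b_i-r_i$, this identity reads

$$\lambda_1g^T(z^*-z)=\sum_ih_i\big(z_{i'}^*a_i^Ta_{i'}^*-z_{i'}a_i^Ta_{i'}\big)+\sum_iz_{i'}^*q_i^T(b_i-r_i).$$

By (12) and (14), the first sum is $O(n\lambda_2\chi)$ in absolute value. By the Cauchy-Schwarz inequality with weights $z_{i'}^*$, the second is $O(\chi\sqrt{n\lambda_1\lambda_2})$. Thus $|g^T(z^*-z)|=O(n\gamma^{25}\chi)$, which is at most $\gamma^{20}\chi$. □

## 4. Algorithms and the upper bound

Put $\gamma_j=\gamma_0^{3^j}$, and let $J$ be the least positive integer with $\gamma_J\le\varepsilon$. Then $J=O(\log(2L))$.

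### 4.1. Testing a trial vector

**Algorithm-I:**

Given $t\in\mathcal B$, scale as in Sect. 2.3. Solve one system with $W=I$ to obtain the state with $z=\mathbf 1$ and $r=0$. Set $j=J$ and $\lambda=\gamma_J^{-14}$.

**Repeat**

1. If $\lambda\le\mu/(2\gamma_j)$, return $u$ in the original scaling.
2. Replace $\lambda$ by $\gamma_j^{1/2}\lambda$ and take thirty steps with this parameter.
3. If $\rho>\gamma_j$, decrease $j$ by one. If now $j=0$, return $(g,z,0)$ with $g=-F/\lambda$.
4. If item 2 has been executed 120 times with the current value of $j$, return $(g,z,j)$ with $g$ as in Lemma 5.

**End**

**Proposition 1.** *Algorithm-I solves $O(J)$ Newton systems. It returns either an $\varepsilon$-solution or a triple $(g,z,j)$ with $0\le j<J$, $\|g\|\le1$ and*

$$g^T(z-\mathbf 1)\ge\gamma_j^7,\qquad g^T(z-z^*)\le\gamma_j^{20}\chi(z^*).$$

*If $j\ge1$, then also $|g^T(z-z^*)|\le\gamma_j^{20}\chi(z^*)$.*

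*Proof.* The count follows from item 4.

We have $t_i/t_{i'}\le6n^2/\mu$ and $\omega_i\le3n$, and the first system is an orthogonal decomposition. So the initial state has $\|u\|^2=O(n^3/\varepsilon)$ and $\|f\|=O(n^3/\varepsilon)\le\gamma_J^{-4}$. It is therefore $\gamma_J$-centered at $\lambda$.

By Lemma 3, the state is $\gamma_j$-centered at $\lambda$ whenever item 1 is reached. It is a $\gamma_j$-anchor whenever $j$ has just been decreased. After thirty executions of item 2 with $j=J$ we would have $\lambda=\gamma_J\le\mu/(2\gamma_J)$. Hence item 4 applies only when $j<J$, and then $\lambda$ is $\gamma_j^{60}$ times its value at the last anchor. Lemmas 4 and 5 give the assertions about triples.

If the algorithm stops in item 1, then $|\phi_i-\mu|\le2\gamma_j\lambda\le\mu$ and $\|r\|^2\le\mu$. By Lemma 1(a), $u$ is feasible and its gap is at most $8N\mu+\mu\le\varepsilon n$. □

### 4.2. Choosing the trial vectors

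Let $\kappa=\gamma_0^{10}$. Cover $\mathcal B$ by boxes, called *cells*, in which the ratio of the endpoints of each side is at most $1+\kappa$. A geometric grid does this with a number of cells whose logarithm is $O(n\log(2nL))$.

We use the centerpoint theorem [13]. For finitely many positively weighted points in $\mathbb R^N$, their convex hull contains a point such that every closed halfspace containing it carries at least a fraction $1/(N+1)$ of the total weight.

**Algorithm-II:**

Give every cell weight one, and set $\mathcal C=\mathcal B$.

**Repeat until** an $\varepsilon$-solution is found, **do**

1. Discard the cells that do not meet $\mathcal C$. In each remaining cell choose a representative $p\in\mathcal C$.
2. Let $t$ be a centerpoint of the weighted representatives, and run Algorithm-I with this $t$.
3. If it returns a triple $(g,z,j)$, put $\ell(p)=g^T(z-p/t)$. Halve the weight of each cell whose representative satisfies $\ell(p)\ge\gamma_j^8\chi(p/t)$.
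4. Intersect $\mathcal C$ with $\{p:\ell(p)\le\gamma_0^{20}\chi(p/t)\}$ if $j=0$, and with $\{p:|\ell(p)|\le\gamma_j^{20}\chi(p/t)\}$ if $j\ge1$.

**End**

By Proposition 1, the polyhedron $\mathcal C$ always contains $t^*$. So a cell containing $t^*$ is never discarded.

**Lemma 6.** *The weight of a cell containing $t^*$ is halved fewer than $2NJ$ times.*

*Proof.* For $p$ in this cell, put $d(p)=p/t^*-\mathbf 1$. Then $\|d(p)\|_\infty\le\kappa$ and $\|d(p)\|\le1$. Moreover, $\chi(p/t)$ is within a factor two of $\chi(z^*)$.

Consider a round with output $(g,z,j)$, and write $\gamma=\gamma_j$ and $b_i=-g_iz_i^*/\chi(z^*)$. Then $\|b\|_1\le1$ and

$$\ell(p)-\ell(t^*)=\chi(z^*)\,b^Td(p).$$

If the cell is halved in this round, its representative satisfies

$$b^Td(p)\ge\tfrac12\gamma^8-\gamma^{20}\ge\gamma^9.$$

This is impossible for $j=0$, since $\kappa<\gamma_0^9$. For $j\ge1$, every later representative $p'$ of the cell satisfies $|b^Td(p')|\le\eta:=3\gamma^{20}$, by item 4.

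Suppose that $2N$ halvings occur with the same $j\ge1$. They give vectors $b^k,d^k$ of norm at most one, with $(b^k)^Td^k\ge\gamma^9$ and $|(b^l)^Td^k|\le\eta$ for $l<k$. Let

$$V_k=\eta^2I+\sum_{l\le k}b^l(b^l)^T.$$

Then $(d^k)^TV_{k-1}d^k\le2N\eta^2$. By the Cauchy-Schwarz inequality,

$$\frac{\det V_k}{\det V_{k-1}}=1+(b^k)^TV_{k-1}^{-1}b^k\ge\frac{\gamma^{18}}{2N\eta^2}.$$

On the other hand, $\operatorname{tr}V_{2N}\le3N$, so $\det V_{2N}/\det V_0\le(3/\eta^2)^N$. Together these give

$$\gamma^{36}\le12N^2\eta^2=108N^2\gamma^{40},$$

which is false for $\gamma\le\gamma_0$. □

**Theorem 1.** *For every SOCP with $n$ cones of arbitrary dimensions and a starting pair satisfying (1), Algorithm-II finds an $\varepsilon$-solution in $O(n^2\log(2nL))$ rounds. It solves*

$$O\big(n^2\log(2nL)\log(2L)\big)$$

*Newton systems.*

*Proof.* In a round that returns a triple, $\ell(t)\ge\gamma_j^7\ge\gamma_j^8\chi(\mathbf 1)$. The inequality in item 3 is affine in $p$ and holds at the centerpoint $t$. Hence the total weight is multiplied by at most $1-1/(2N+2)$.

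By Lemma 6, the total weight never falls below $2^{-2NJ}$. The number of rounds is therefore $O(N(n\log(2nL)+NJ))=O(n^2\log(2nL))$. Proposition 1 gives the number of systems. □

*Remark.* In the original scaling, each block used in a run of Algorithm-I equals $(t_i/t_{i'})I$ plus a matrix of rank at most two. The matrices $AWA^T$ of one round thus differ from the first by rank at most $2n$. With low-rank updates, $O(n^2\log(2nL))$ factorizations of such matrices suffice.

## 5. The lower bound

We construct answers to $T$ Newton systems that leave a homogeneous feasibility problem undecided. The answers will be consistent both with a primal interior point and with a dual one. Block $i$ of these points has size roughly $\exp(h_i)$ and $\exp(-h_i)$, respectively, for a hidden vector $h$.

Lemma 7 is a combinatorial strategy that keeps $h$ hidden. Lemma 8 turns this strategy into exact solutions of Newton systems. The symbols introduced in Sects. 2.3–4 are not used in this section, and $n$ is larger than an absolute constant.

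### 5.1. A selection game

Each round of the game has three moves. The first player names $\alpha\in\mathbb R^n$. The second assigns a label $\theta_i\in\{\frac12,1,2\}$ to each index. The first then marks at most one index with label $1$.

An index is *primal-exposed* in the round if it is marked or has label $\frac12$. It is *dual-exposed* if it is marked or has label $2$.

**Lemma 7.** *Let $E\ge1$ be an integer, let $R>0$, and put*

$$T=E\left\lfloor\frac n{16}\right\rfloor\left\lfloor\frac n{36\log n}\right\rfloor. \tag{15}$$

*The second player can play $T$ rounds so that afterwards there is an $h\in\mathbb R^n$, with $\|h\|_\infty\le Rn^E/2$, for which every round satisfies*

$$\begin{aligned}h_i-\alpha_i&\le\max_l(h_l-\alpha_l)-R&&\text{for primal-exposed }i,\\ h_i-\alpha_i&\ge\min_l(h_l-\alpha_l)+R&&\text{for dual-exposed }i.\end{aligned} \tag{16}$$

*Proof.* We first treat $E=1$ and obtain the stronger bound $\|h\|_\infty\le nR/8$. There are $q=\lfloor n/(36\log n)\rfloor$ phases of $\lfloor n/16\rfloor$ rounds each. An index is *free* until $h_i$ is assigned, and at least $n/2$ indices will always be free. Phase $k$ has height $H=2R(q-k+1)$.

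Given $\alpha$, let $m$ be a median of its free coordinates. Put $\hat\alpha_i=\alpha_i$ for free $i$, and $\hat\alpha_i=\alpha_i-h_i$ otherwise. Use label $\frac12$ if $\hat\alpha_i\ge m+R$, label $2$ if $\hat\alpha_i\le m-R$, and label $1$ otherwise. The *lower set* of the round consists of the free indices with $\alpha_i\le m$, and the *upper set* of those with $\alpha_i\ge m$. Each has at least $n/4$ elements.

At the end of a phase, choose disjoint sets $S^+$ and $S^-$ of free indices that were not marked during the phase. We require that $S^+$ meet every lower set of the phase, that $S^-$ meet every upper set, and that each have at most $9\log n$ elements.

A greedy choice achieves this. After removing the marked indices, and also $S^+$ when choosing $S^-$, each set to be met still has at least $n/8$ elements. So some index meets at least one eighth of the sets not yet met.

Assign $h_i=H$ on $S^+$ and $h_i=-H$ on $S^-$. In total at most $18q\log n\le n/2$ indices are assigned. After the last phase, set the remaining $h_i$ to zero. Then $\|h\|_\infty\le2qR\le nR/8$.

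Consider a round of a phase with height $H$. Because $S^+$ meets its lower set, $\max_l(h_l-\alpha_l)\ge H-m$. We show that every primal-exposed $i$ has $h_i-\alpha_i\le H-m-R$.

- If $i$ was assigned before this phase, then $h_i-\alpha_i=-\hat\alpha_i\le-m+R$, and $H\ge2R$.
- If $i$ was free and has label $\frac12$, then $h_i\le H$ and $\alpha_i\ge m+R$.
- If $i$ was free and is marked, then $h_i\le H-2R$ and $\alpha_i\ge m-R$.

This proves the first line of (16). The second is symmetric.

For general $E$, play $E$ such games in succession. In game $k$, use the margin $R_k=2Rn^{E-k}$, and subtract from each $\alpha$ the sum of the vectors produced by the earlier games. Let $h$ be the sum of all $E$ vectors. The games after game $k$ contribute at most $R_k/4$ in maximum norm. So the inequalities of game $k$ keep a margin of at least $R_k/2\ge R$. Finally, $\|h\|_\infty\le nR_1/4=Rn^E/2$. □

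### 5.2. Answering Newton systems

**Lemma 8.** *Let $T$ be given by (15), put $R=7T\log n$, and let $\mathcal K$ be a product of $n$ cones of dimension $8nT$. Consider any deterministic rule that chooses $T$ Newton systems from the solutions of the earlier ones. There are orthogonal subspaces $P,D$ and points $\bar x,\bar s\in\operatorname{int}\mathcal K$ such that:*

*a) the systems and their solutions are the same for all $\mathcal L$ with $P\subset\mathcal L\subset D^\perp$;*

*b) $\bar x\perp D$, $\bar s\perp P$, $e^T\bar x=e^T\bar s=n$, and $\bar s-\delta e\in\mathcal K$, where $\delta=\frac18n^{-3T}\exp(-Rn^E)$.*

*Proof.* After $k$ answers we maintain the following objects.

- A space $V=\bigoplus_iV_i$, where $V_i$ is spanned by $e_i$ and $k$ further orthonormal vectors of block $i$.
- Orthogonal subspaces $P$ and $D$ of dimension at most $k$, with $D\subset V$, such that $v\in P+WD$ for every system $(W,v)$ answered so far.
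- Matrices $G_i$, each a product of $k$ hyperbolic rotations, that preserve $V_i$, fix its orthogonal complement, and satisfy $\|G_i^{\pm1}\|\le n^k$.

Initially $P=D=\{0\}$ and $G_i=I$. The second property and the uniqueness of the solution of (4) imply a).

*Step 1: new directions.* Given $(W,v)$, choose successively a unit vector $\zeta_i$ in each block, such that

$$\zeta_i\perp V+WV+W^TV+P+\operatorname{span}\{v\},\qquad \zeta_i^TW\zeta_l=0\quad(i\ne l). \tag{17}$$

Each choice is subject to fewer than $8nT$ linear conditions, so it is possible.

Define $\alpha$ by $\exp(2\alpha_i)=\zeta_i^TW\zeta_i$, and obtain labels $\theta_i$ from the strategy of Lemma 7. Put $\Lambda=\operatorname{diag}(\theta_i\exp(\alpha_i)G_i)$, and let $\Pi$ be the orthogonal projector onto $V$. Set

$$Z=\{r\in V:\Lambda r\perp D,\ \Lambda^{-T}r\perp P\}.$$

Consider the linear map from $\Pi P\times D\times Z$ to $V$ given by

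$$(\pi,d^0,r)\mapsto\pi+\Lambda r+\Pi W(d^0+\Lambda^{-T}r).$$

The inner product of its value with $d'=d^0+\Lambda^{-T}r$ is $\|r\|^2+d'^TWd'$. Hence the map is injective. Its domain has dimension at least $\dim V$, so it is onto. There are therefore $p^0\in P$, $d^0\in D$ and $r\in Z$ with

$$\Pi\big(v-p^0-W(d^0+\Lambda^{-T}r)\big)=\Lambda r. \tag{18}$$

*Step 2: the answer.* If some index has label $1$, mark one that maximizes $\|r_i\|$ among such indices. Define

$$\psi_i=\begin{cases}0&\text{if $i$ is marked},\\ 1&\text{if $\theta_i=1$ and $i$ is not marked},\\ 1/2&\text{otherwise},\end{cases}\qquad \tau_i^2=\psi_i^2\|r_i\|^2+\frac1n\sum_l(1-\psi_l^2)\|r_l\|^2,$$

with $\tau_i\ge0$. Then $\sum_i\tau_i^2=\|r\|^2$. Let $r_{\max}=\max_i\|r_i\|$. This maximum is attained at an index with $\psi_i\le1/2$, so

$$\tau_i^2\ge\psi_i^2\|r_i\|^2+\frac{3r_{\max}^2}{4n}. \tag{19}$$

Put

$$d=\Lambda^{-T}r-\sum_i\exp(-\alpha_i)\tau_i\zeta_i,\qquad p=v-p^0-W(d^0+d).$$

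Let $V^+$ be obtained by adjoining the $\zeta_i$ to $V$, and let $\Pi^+$ be its projector. By (17) and (18),

$$d_i=\exp(-\alpha_i)G_i^{-T}(r_i/\theta_i-\tau_i\zeta_i),\qquad (\Pi^+p)_i=\exp(\alpha_i)G_i(\theta_ir_i+\tau_i\zeta_i). \tag{20}$$

It follows that $p\perp D$, $d\perp P$, and $p^Td=\|r\|^2-\sum_i\tau_i^2=0$. Adjoin $p$ to $P$ and $d$ to $D$, and answer $(\Delta x,\Delta s)=(p^0+p,\,d^0+d)$.

To update $G_i$, put $\beta_i=\psi_ir_{i0}/\tau_i$, with $\beta_i=0$ if $r=0$. By (19), $1-\beta_i^2\ge1/(2n)$. Let $B_i$ act on the plane with basis $e_i,\zeta_i$ by

$$\frac1{\sqrt{1-\beta_i^2}}\begin{pmatrix}1&\beta_i\\ \beta_i&1\end{pmatrix},$$

and as the identity on its orthogonal complement. Then $\|B_i^{\pm1}\|\le2\sqrt{2n}\le n$. Replace $G_i$ by $G_iB_i$ and $V$ by $V^+$. All the listed properties are preserved.

*Step 3: the two interior points.* After $T$ answers, take $h$ from Lemma 7. Going through the rounds again, we construct after round $k$ a vector $x$, orthogonal to the space $D$ of that time, of the form

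$$x_i=\exp(h_i)\kappa_iG_i(e_i+y_i),\qquad y_i\in V_i,\quad \|y_i\|\le\eta_k,\quad n^{-k}\le\kappa_i\le1. \tag{21}$$

Initially $\kappa_i=1$ and $\eta_0=0$.

In round $k$, add $\exp(h_i)\kappa_i(\beta_i+\xi_i)\zeta_i$ to $x_i$, with numbers $\xi_i$ to be chosen. This preserves orthogonality to the earlier vectors $d$. Write $M_i=\kappa_i\exp(h_i-\alpha_i)$. By (20), orthogonality to the new $d$ means

$$\sum_iM_i\tau_i\xi_i=\sum_iM_i\Big(\frac{r_{i0}}{\theta_i}-\beta_i\tau_i+\frac{y_i^Tr_i}{\theta_i}\Big). \tag{22}$$

If $r=0$, take $\xi=0$. Otherwise choose an index $l$ maximizing $M_i$, and solve (22) with $\xi_i=0$ for $i\ne l$.

The term $r_{i0}/\theta_i-\beta_i\tau_i$ vanishes unless $i$ is primal-exposed. In that case its absolute value is at most $2r_{\max}$, and (16) gives $M_i\le n^T\exp(-R)M_l=n^{-6T}M_l$. Also $\tau_l\ge r_{\max}/(2\sqrt n)$ by (19). Therefore

$$|\xi_l|\le n^2(n^{-6T}+\eta_{k-1}).$$

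The new vector has the form (21), with

$$\kappa_i^+=\kappa_i\sqrt{1-\beta_i^2},\qquad y_i^+=\frac{B_i^{-1}(y_i+\xi_i\zeta_i)}{\sqrt{1-\beta_i^2}}.$$

So we may take $\eta_k=n^4(\eta_{k-1}+n^{-6T})$, which gives $\eta_T\le Tn^{-2T}\le1/4$. The final vector $x$ lies in $\operatorname{int}\mathcal K$ and is orthogonal to $D$.

The dual construction uses vectors

$$s_i=\exp(-h_i)\kappa_iG_i^{-T}(e_i+y_i),$$

with its own $y_i$ and $\xi_i$, and adds $-\exp(-h_i)\kappa_i(\beta_i+\xi_i)\zeta_i$ in each round. Orthogonality to the earlier vectors $p$ is preserved by (17). By (20), orthogonality to the new $p$ is equation (22), with $1/\theta_i$ replaced by $\theta_i$ and with $M_i=\kappa_i\exp(\alpha_i-h_i)$. The term $\theta_ir_{i0}-\beta_i\tau_i$ vanishes unless $i$ is dual-exposed. Using the second line of (16), and $B_i$ in place of $B_i^{-1}$, we obtain the same estimates. Thus the final $s$ is orthogonal to $P$ and has $\|y_i\|\le1/4$.

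It remains to bound the depth of $s$. We have $e_i+y_i-\frac12e_i\in\mathcal K_i$. The vector $a=G_i^{-T}e_i$ lies in $\mathcal K_i$ and satisfies $a_0^2-\|a_1\|^2=1$ and $\|a\|\le n^T$. Hence $a_0-\|a_1\|\ge1/(2n^T)$. With $U=Rn^E/2$, it follows that

$$s-\tfrac14n^{-2T}\exp(-U)\,e\in\mathcal K,\qquad e^Ts\le2n^{T+1}\exp(U).$$

Normalizing $x$ and $s$ proves b). □

### 5.3. The hard programs

**Theorem 2.** *There are absolute constants $c>0$ and $n_0$ with the following property. For $n\ge n_0$ and $L\ge n^4$, there is a product of $n$ second-order cones, each of dimension $O(n^3\log L)$, on which every Newton algorithm that always finds an $\varepsilon$-solution solves at least*

$$c\,\frac{n^2\log L}{\log^2n}$$

*Newton systems on some instance with $x^0=s^0=e$.*

*Proof.* We prove the statement with $n+1$ cones. Let $E=\lfloor\log L/(4\log n)\rfloor\ge1$, and take $T$, $R$, $\mathcal K$ and $\delta$ as in Lemma 8. Then $T=\Theta(n^2\log L/\log^2n)$. Since $R\le En^2/80$, we have

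$$\log\frac{n+1}{\delta}<En^{E+2}\le n^{4E}\le L,$$

that is,

$$(n+1)\varepsilon<\delta. \tag{23}$$

Use the cone $\mathcal K\times\mathbb R_+$, with objective vector and starting points all equal to $\hat e=(e,1)$. Define

$$\sigma(p)=e^Tp/n,\qquad Qp=(p-\sigma(p)e,\,-\sigma(p)).$$

The linear map $Q$ is injective. To a subspace $\mathcal L$ we associate the program whose constraint matrix has kernel $Q\mathcal L$. Its optimal value is

$$\operatorname{val}(\mathcal L)=\min\{n+1-\sigma(p):\ p\in\mathcal L,\ p+(1-\sigma(p))e\in\mathcal K,\ \sigma(p)\le1\}.$$

A Newton system $(W,v)$ for $Q\mathcal L$ reduces to one for $\mathcal L$. Indeed, $\bar W=(Q^TW^{-1}Q)^{-1}$ is positive definite. If

$$p+\bar Wd=\bar WQ^TW^{-1}v,\qquad p\in\mathcal L,\quad d\in\mathcal L^\perp,$$

then $\Delta x=Qp$ and $\Delta s=W^{-1}(v-Qp)$ solve the original system, because $Q^T\Delta s=d$.

Suppose that an algorithm always succeeds with at most $T$ systems. Tell it that the kernel has dimension $T+1$, and apply Lemma 8 to its reduced systems, adding arbitrary ones if it stops early. Choose subspaces of dimension $T+1$ with

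$$P+\operatorname{span}\{\bar x\}\subset\mathcal L_1\subset D^\perp,\qquad P\subset\mathcal L_2\subset(D+\operatorname{span}\{\bar s\})^\perp.$$

The algorithm receives the same answers on both programs, so it returns the same pair $(x,s)$.

Taking $p=\bar x$ shows that $\operatorname{val}(\mathcal L_1)=n$. If $p$ is feasible for $\mathcal L_2$, then $x'=p+(1-\sigma(p))e$ lies in $\mathcal K$ and has $e^Tx'=n$. Therefore

$$\delta n\le\bar s^Tx'=(1-\sigma(p))\,n,$$

so $\operatorname{val}(\mathcal L_2)\ge n+\delta$.

By (2) and weak duality, both optimal values lie in the interval $[\,\hat e^Tx-x^Ts,\ \hat e^Tx\,]$. Its length is at most $(n+1)\varepsilon$, which contradicts (23). □

**Corollary 1.** *Let $T^*(n,\varepsilon)$ be the least number of systems with which a deterministic Newton algorithm can find an $\varepsilon$-solution of every SOCP with $n$ cones of arbitrary dimensions, starting from (1). For $n\ge n_0$ and $\log\varepsilon^{-1}\ge n^4$,*

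$$c\,\frac{n^2\log\log\varepsilon^{-1}}{\log^2n}\le T^*(n,\varepsilon)\le C\,n^2(\log\log\varepsilon^{-1})^2,$$

*where $c$ and $C$ are positive absolute constants.*
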